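# Sequential Sketch-and-Lift: How Much of the Data Must Be Read for Exact Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-lift clusters a subsample and then assigns every point to its nearest centroid, so it still reads the whole $n\times p$ data matrix. We ask how many entries have to be read at all. For a Gaussian mixture with a fixed number of balanced clusters, we find the sharp separation cutoff for exact recovery among all algorithms that adaptively read a fraction $\gamma$ of the entries. The result covers $\gamma\ge1/4$ in both low and high dimensions. It covers smaller $\gamma$ outside one critical window, where our bounds differ by a factor of at most $1.62$. When $\log n\ll p\ll n\log n$, a quarter of the entries suffices at the full-data information-theoretic threshold, and no smaller fraction does. Our algorithm runs in time $O(\gamma np\log\log n)$. The converse is unconditional, and rests on showing that no adaptive reader can detect a single point moved to the midpoint of two centers.

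## 1 INTRODUCTION

Consider $n$ points in $\mathbb R^p$ from $K$ equally sized Gaussian clusters with unit noise variance and minimal center separation $\Delta$. For $\gamma\in(0,1]$, put

$$\bar\Delta_\gamma^2=4\left(1+\sqrt{1+\frac{Kp}{\gamma n\log n}}\right)\log n. \tag{1}$$

With all the data, the cutoff for exact recovery is $\bar\Delta_1^2$ (Ndaoud, 2022; X. Chen and Yang, 2021). Zhuang, Chen and Yang (2022) asked how far the computation can be reduced without giving up accuracy. Their sketch-and-lift (SL) method solves the $K$-means semidefinite program (SDP) on about $\gamma n$ points and labels the rest by nearest centroids. They proved that it succeeds above $\bar\Delta_\gamma^2$, and suggested that the loss from $\gamma$ cannot be avoided by a single-epoch SL method. They regarded linear time as the limit, since every point must be visited.

A point can be visited without being read in full, however, and a sketch need not consist of whole points. We therefore allow any algorithm that reads at most $\gamma np$ entries, each chosen after seeing the previous ones. Under the growth conditions (2) below, we obtain the following cutoffs.

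| Budget and dimension | Sharp cutoff for $\Delta^2$ |
|---|---|
| $\gamma\ge1/4$ | $\bar\Delta_\gamma^2$ |
| $\gamma<1/4$ and $\gamma p\gg n\log n$ | $\bar\Delta_\gamma^2$ |
| $\gamma<1/4$ and $\gamma p\ll n\log n$ | $2\gamma^{-1}\log n$ |

Thus (1), which arose as a sufficient condition for one method, is a limit on every algorithm with this budget. The bounds also determine the running time of exact clustering in the sublinear regime. Up to a factor $O(\log\log n)$, it is

$$\frac{2np\log n}{\Delta^2}+\frac{16Kp^2\log n}{\Delta^4}.$$

The first term is the cost of the lift, and the second is the cost of learning the centers.

The main difficulty is the converse with unknown centers. An adaptive algorithm can locate an ambiguous point, find the features on which it takes extreme values, and learn the centers on those features. So the usual reduction to testing one given label is insufficient. We show that only polylogarithmically many points can be favored in this way, whereas below the cutoff polynomially many are ambiguous.

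Section 2 gives the model, Section 3 the algorithm, and Section 4 the guarantees. The proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Gaussian mixture model

The rows of $X\in\mathbb R^{n\times p}$ are $X_i=\mu_{z_i}+\xi_i$, with labels $z_i\in[K]$ and independent $\xi_i\sim N(0,I_p)$. The noise level is known and scaled to one, and $K\ge2$ is fixed. Let $\Theta(\Delta)$ be the set of $(z,\mu)$ for which all cluster sizes are within $n^{2/3}$ of $n/K$ and $\min_{k\ne l}\|\mu_k-\mu_l\|\ge\Delta$. The centers are otherwise arbitrary. *Exact recovery* means finding $z$ up to a permutation of $[K]$.

X. Chen and Yang (2021) showed that the SDP on the full data attains $\bar\Delta_1^2$. J. Chen and Yang (2026) obtained sharp partial recovery rates, also for unequal sizes and growing $K$. Both assume that every entry is observed.

### 2.2 Algorithms with a reading budget

A *$\gamma$-algorithm* is a randomized procedure that reads at most $\gamma np$ entries of $X$, adaptively and one at a time, and outputs a partition of all $n$ points. Rereading an entry returns the same value. The *transcript* is the list of positions and values read.

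The quantities $p,\gamma,\Delta$ may depend on $n$. Throughout, $n\to\infty$ and, for a constant $C_0$,

$$\gamma n\ge\log^3n,\qquad \gamma p\ge\log n,\qquad p\le n^{C_0}. \tag{2}$$

We write $\|x\|_A^2=\sum_{j\in A}x_j^2$. Arithmetic operations and random draws have unit cost.

## 3 PROPOSED SUBLINEAR TIME ALGORITHM

### 3.1 Sequential sketch-and-lift

The idea is to use the same entries for the sketch and for the lift. Each point is read on part of the features. Those entries help to estimate the centroids used by other points, and they give a first look at the point's own label. Only undecided points are read further.

The constant $1/4$ has a simple source. A nearest-centroid rule errs when noise carries a point halfway to another center. A rule that accepts only points with nearly the expected margin errs when noise carries it almost the whole way. Doubling the distance quadruples the error exponent, so a quarter of the features suffices for the first look.

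Let $\tau=\max(\gamma,1/4)$ and

$$\tilde\Delta_\gamma^2=\frac{4\tau}{\gamma}\left(1+\sqrt{1+\frac{\gamma Kp}{\tau^2n\log n}}\right)\log n. \tag{3}$$

This is the positive root $x$ of $\gamma x^2=(8\tau x+16Kp/n)\log n$. It equals $\bar\Delta_\gamma^2$ when $\gamma\ge1/4$. Given $\alpha>0$, fix a large integer $B=B(\alpha)$ and set

$$T=\lceil\tau B\rceil,\qquad f=\frac{(B-1)\gamma}{T},\qquad D=(1+\alpha)f\tilde\Delta_\gamma^2,\qquad h=\Big(1-\frac1B\Big)\frac TB D,$$

$$\ell=\Big\lfloor\Big(1-\frac1B\Big)\frac n{KB}\Big\rfloor,\qquad \omega=\lceil\log\log n\rceil,\qquad \delta=\frac{\omega}{\log n}.$$

To decouple the stages we use Gaussian data fission (Leiner et al., 2025). With independent standard Gaussian arrays $g,g'$, generated only where $X$ is read, put

$$W=X-g/\sqrt B,\qquad Y^\pm=X+\sqrt B\,g\pm\sqrt{B+1}\,g'.$$

These three arrays are independent and have the same mean as $X$. The entries of $W$ have variance $\varsigma^2=1+1/B$, and those of $Y^\pm$ have variance $2(B+1)$.

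**Algorithm 1 (Sequential sketch-and-lift).**

1. **(Screen)** Read $n_0=\lceil\delta\gamma n\rceil$ random rows in full, and cluster these rows of $Y^+$ by Algorithm 2. Compute the coordinatewise median of each cluster. For each pair of clusters, select the $\omega$ features on which their medians differ most. Let $H$ be the set of all selected features.
2. **(Pilot)** Put each feature outside $H$ in $J_0$ independently with probability $\delta f$. Read all rows on $H\cup J_0$. Apply Algorithm 2 to this part of $Y^-$ to get labels $\tilde z$.
3. **(Sketch)** Independently keep each feature outside $H$ with probability $f$, and assign each kept feature uniformly to one of the blocks $J_1,\dots,J_B$. With block indices taken cyclically, put
$$A_a=H\cup J_a\cup\dots\cup J_{a+T-1},\qquad A_*=H\cup J_1\cup\dots\cup J_B.$$
Split the rows at random into $B$ groups of nearly equal size, and read group $a$ on $A_a$.
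4. **(Centroids)** In each group, choose $\ell$ representatives of each pilot label. For each $a$ and $j\in A_*$, choose $T-1$ groups other than $a$ that were read on $j$ in step 3. Let $\hat\mu^a_{kj}$ be the average of $W_{ij}$ over their representatives of label $k$. These choices do not depend on $W$.
5. **(Lift)** For a row $i$ in group $a$, let
$$\Gamma_{kl}(A)=\|W_i-\hat\mu_l^a\|_A^2-\|W_i-\hat\mu_k^a\|_A^2.$$
If some $k$ satisfies $\Gamma_{kl}(A_a)\ge h$ for all $l\ne k$, output $k$. Otherwise read row $i$ on $A_*$ and output the label of the nearest centroid on $A_*$.

The algorithm aborts if a step cannot be performed, or if it would exceed the reading budget or the time bound in Theorem 4.1.

**Algorithm 2 (Rough clustering).** The input is $Y\in\mathbb R^{N\times q}$ with noise variance $\sigma_0^2$.

1. Let $G=YY^\top-\sigma_0^2qI$, applied implicitly. Let $P$ be the projector onto the range of $G^{2\lceil\log n\rceil+1}\Omega$, where $\Omega$ is an $N\times2K$ standard Gaussian matrix.
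2. Write the positive part of $PGP$ as $\hat U\hat U^\top$ with $\hat U\in\mathbb R^{N\times2K}$. Cluster the rows of $\hat U$ by $K$-means++ seeding.

*Remark 3.1 (Related work on adaptive sampling).* The limiting fourfold saving of sequential over fixed-sample tests between known Gaussians is classical (Wald, 1947; Bechhofer, 1960). Equalizing the numbers of representatives follows the bias correction of Zhuang et al. (2022). Pourkamali-Anaraki and Becker (2017) run $K$-means on nonadaptively sampled entries. Adaptive sampling has been studied for block models by Yun and Proutière (2019) and by Basu et al. (2026), who also revisit uncertain vertices, and for binary feedback by Ariu et al. (2024).

The closest model is that of Graf, Thuot and Verzelen (2025). They query entries of a two-cluster matrix and obtain bounds that are tight up to logarithmic factors for two-valued gaps. Their repeated queries receive fresh noise, so one feature can be learned arbitrarily well and the term $p^2/\Delta^4$ does not arise.

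## 4 EXACT RECOVERY GUARANTEES

**Theorem 4.1 (Separation bound for sequential SL).** Fix $\alpha>0$ and assume (2). If $\Delta^2\ge(1+\alpha)\tilde\Delta_\gamma^2$, then Algorithm 1 achieves exact recovery with probability $1-o(1)$, uniformly over $\Theta(\Delta)$. It reads at most $\gamma np$ entries and runs in time $O(\gamma np\log\log n)$.

**Theorem 4.2 (Converse for all adaptive algorithms).** Fix $\alpha\in(0,1)$ and assume (2). If

$$\Delta^2\le(1-\alpha)\max\Big\{\bar\Delta_\gamma^2,\ \frac{2\log n}{\gamma}\Big\},$$

then

$$\sup_{\gamma\text{-algorithms}}\ \inf_{(z,\mu)\in\Theta(\Delta)}\mathbb P(\text{exact recovery})\to0.$$

**Corollary 4.3 (Sharp cutoffs).** The cutoffs in the table of Section 1 hold. In every regime allowed by (2), the thresholds of the two theorems differ by a factor of at most $(1+\sqrt5)/2$.

*Proof.* For $\gamma\ge1/4$, both thresholds equal $\bar\Delta_\gamma^2$. For $\gamma<1/4$, put $x=2\gamma^{-1}\log n$ and $y=4\sqrt{Kp\log n/(\gamma n)}$. Then

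$$\tilde\Delta_\gamma^2=x/2+\sqrt{x^2/4+y^2},\qquad y\le\bar\Delta_\gamma^2\le\tilde\Delta_\gamma^2,\qquad \frac{y^2}{x^2}=\frac{4K\gamma p}{n\log n}.$$

Hence $\tilde\Delta_\gamma^2/\max(x,y)$ is at most $(1+\sqrt5)/2$, and it tends to one if $y/x$ tends to $0$ or $\infty$. ∎

If $\log n\ll p\ll n\log n$, then $\bar\Delta^2_{1/4}\sim\bar\Delta_1^2\sim8\log n$. Three quarters of the matrix can then stay unread without moving the cutoff. Any fixed $\gamma<1/4$ raises the cutoff by the factor $1/(4\gamma)$.

The theorems can also be solved for the budget. Put

$$Q_{\rm lift}=\frac{2np\log n}{\Delta^2},\qquad Q_{\rm sketch}=\frac{16Kp^2\log n}{\Delta^4}.$$

For budgets below $np/4$ that satisfy (2), $(1+\alpha)(Q_{\rm lift}+Q_{\rm sketch})$ reads suffice and $(1-\alpha)\max(Q_{\rm lift},Q_{\rm sketch})$ do not. Since each read takes time, Algorithm 1 is within a factor $O(\log\log n)$ of the fastest possible algorithm in this range.

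*Remark 4.4 (Scope).* We do not determine the sharp constant when $\gamma<1/4$ and $\gamma p\asymp n\log n$. Growing $K$ and unbalanced clusters are not treated. The results are asymptotic, and we report no simulations.

## A PROOF OF MAIN RESULTS

Constants may depend on $K,\alpha,C_0$. All estimates are uniform over centers and over algorithms.

### A.1 Auxiliary lemmas

We use three published facts.

- The projector of Algorithm 2 satisfies $\mathbb E_\Omega\|G-PG\|\le C\sigma_{K+1}(G)$ for $2K\le N\le n$, where $\sigma_{K+1}$ is the $(K+1)$-st singular value (Halko et al., 2011, Theorem 1.2).
- The expected cost of $K$-means++ seeding is at most $8(\log K+2)$ times the optimum (Arthur and Vassilvitskii, 2007).
- Positive semidefinite matrices satisfy $\|G_1^{1/2}-G_2^{1/2}\|_F^2\le\|G_1-G_2\|_*$, where $\|\cdot\|_*$ is the trace norm (Powers and Størmer, 1970).

**Lemma A.1 (Rough clustering).** Let $Y$ have independent rows $N(\nu_{z_i},\sigma_0^2I_q)$, $i\le N$, with $\sigma_0$ constant, $q\ge K$, $N\le n$ and $N\to\infty$. Suppose each cluster has at least $N/(2K)$ rows and $\min_{k\ne l}\|\nu_k-\nu_l\|^2\gg1+\sqrt{q/N}$. Then Algorithm 2 takes time $O(Nq\log n)$, and after relabeling its output satisfies

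$$\sum_i\|\nu_{\tilde z_i}-\nu_{z_i}\|^2=O_P(\rho),\qquad \rho=N+\sqrt{Nq}.$$

*Proof.* The time is dominated by $O(\log n)$ multiplications by $Y$ and $Y^\top$.

Let $V\in\mathbb R^{q\times K}$ have orthonormal columns whose span contains the centers, and put $U=YV$. Then $G-UU^\top=\Xi\Xi^\top-\sigma_0^2qI$ for an $N\times(q-K)$ pure noise matrix $\Xi$. By the standard bounds on Gaussian singular values, this has norm $O_P(\rho)$. Hence $\sigma_{K+1}(G)$, $\|G-PGP\|$ and the norm of the negative part of $PGP$ are all $O_P(\rho)$.

The matrix $\hat U\hat U^\top-UU^\top$ therefore has norm $O_P(\rho)$ and rank at most $3K$, so

$$\|(\hat U\hat U^\top)^{1/2}-(UU^\top)^{1/2}\|_F^2=O_P(\rho).$$

The rows $y_i$ of the first square root are an isometric image of the rows of $\hat U$, and those of the second are an isometric image of the rows of $U$. Also $\sum_i\|U_i-V^\top\nu_{z_i}\|^2=O_P(N)$. So there are points $c_k$, with the same pairwise distances as the $\nu_k$, such that $\sum_i\|y_i-c_{z_i}\|^2=O_P(\rho)$.

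The seeds $\hat c_k$ then satisfy $\sum_i\|\hat c_{\tilde z_i}-c_{z_i}\|^2=O_P(\rho)$. Thus each $c_k$ has a seed within squared distance $O_P(\rho/N)$. These seeds are distinct by the separation assumption. Relabel accordingly and apply the triangle inequality. ∎

The next lemma limits what can be gained by weighting features after seeing the data.

**Lemma A.2 (Few rows can be favored).** Let an $N\times p$ array $\eta$ of independent standard Gaussians be read adaptively, with $N\le n$ and $p\le n^{C_0}$. Let $O_i(t)$ be the set of columns read in row $i$ by time $t$. Let $Z_{ij}=\eta_{ij}$ for all $i,j$, or $Z_{ij}=\eta_{ij}^2-1$ for all $i,j$. Put $r=\lceil\log^{10}n\rceil$.

With probability $1-o(1)$, for every $u\in\mathbb R^p$ with $\|u\|_\infty\le n^{-1/2}$ and $\|u\|_1\le\log^3n$, fewer than $r$ rows satisfy

$$\max_t\Big|\sum_{j\in O_i(t)}u_jZ_{ij}\Big|>\frac1{\log n}.$$

*Proof.* Put $c=\lceil\sqrt n\log^3n\rceil$ and $x=1/(2\log^4n)$. The vector $\sqrt n\,u$ is a convex combination of vectors $y\in\{0,\pm1\}^p$ with at most $c$ nonzero coordinates. If the claim fails, there are thus a set $I$ of $r$ rows, times $t_i$, signs $e_i$ and such a vector $y$ with

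$$\sum_{i\in I}e_i\sum_{j\in O_i(t_i)}y_jZ_{ij}>\frac{r\sqrt n}{\log n}\ge rcx.$$

For fixed choices, the left side is a martingale sum with predictable coefficients in $\{0,\pm1\}$, at most $rc$ of them nonzero. Since $\mathbb Ee^{\lambda Z_{ij}}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, the event has probability at most $e^{-rcx^2/8}\le e^{-c\log^2n/32}$. There are at most $(2N^2p)^r(2p+1)^c=e^{O(c\log n)}$ choices. ∎

### A.2 Proof outline for Theorem 4.1

Screening ensures that random feature sets carry their share of every center difference. The pilot labels then make the centroid bias negligible. The rest consists of three Gaussian tail bounds for the lift and a count of the reads.

### A.3 Proof of Theorem 4.1

Since $\Theta(\Delta)$ shrinks as $\Delta$ grows, we may take $\Delta^2=(1+\alpha)\tilde\Delta_\gamma^2$, so that $D=f\Delta^2$. Put $q=fp$ and $v=1/((T-1)\ell)$. We have $f\le\gamma/\tau\le1$ and

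$$f=(1+O(1/B))\frac\gamma\tau,\qquad v=(1+O(1/B))\frac K{\tau n}.$$

By the equation following (3), a sufficiently large $B=B(\alpha)$ gives

$$\mathcal E:=\frac{D^2}{8\varsigma^2(D+2\varsigma^2vq)}\ge\frac{1+\alpha/2}{(1-1/B)^2}\log n. \tag{4}$$

In particular $D\gtrsim\log n$ and $D^2\gtrsim q\log n/n$. Also $q\asymp\gamma p\ge\log n$.

**Step 1: screening.** By (3), $\Delta^4\gtrsim p\log n/(\gamma n)\ge\omega p/n_0$. So Lemma A.1 applies to the screened rows, and a fraction $o_P(1)$ of them is mislabeled.

Since $n_0\gg\log p$, Hoeffding's inequality gives a constant $c>0$ for which the following holds with probability $1-o(1)$. For every $k$ and $j$, at least a fraction $1/2+c$ of the screened values of $Y^+$ in true cluster $k$ and feature $j$ lies below $\mu_{kj}+1$, and at least that fraction lies above $\mu_{kj}-1$. The mislabeled rows change these fractions by $o(1)$. So every median is within $1$ of its target.

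For $d=\mu_k-\mu_l$ and $j\notin H$, we get $|d_j|\le|d_{j'}|+4$ for each of the $\omega$ features $j'$ selected for this pair. Therefore

$$\max_{j\notin H}d_j^2\le2\|d\|_H^2/\omega+32.$$

Let $R$ contain each feature outside $H$ independently with probability $\pi\ge\delta f$. Given $H$, the variable $\|d\|^2_{H\cup R}$ has mean

$$e_\pi=\|d\|_H^2+\pi\|d\|_{H^c}^2\ge\pi\Delta^2\gtrsim\omega$$

and variance at most $e_\pi(2e_\pi/\omega+32)$. Thus

$$\|d\|^2_{H\cup R}=(1+o_P(1))e_\pi. \tag{5}$$

This applies to $H\cup J_0$, $A_a$ and $A_*$, with $\pi=\delta f$, $fT/B$ and $f$. Since $|H|\le K^2\omega=O(\delta q)$, these sets have sizes $O(\delta q)$, $(1+o(1))qT/B$ and $(1+o(1))q$ with probability $1-o(1)$.

**Step 2: pilot labels.** By (5), the squared separation on $H\cup J_0$ is at least $(1-o(1))\delta D$. Also $1+\sqrt{\delta q/n}\lesssim\delta D/\sqrt\omega$. Lemma A.1, applied conditionally on $H$ and $J_0$, gives

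$$\sum_i\|\mu_{\tilde z_i}-\mu_{z_i}\|^2_{H\cup J_0}=o_P(n\delta D).$$

Hence $o_P(n)$ pilot labels are wrong, and the representatives exist with probability $1-o(1)$. Since $e_f\le e_{\delta f}/\delta$, (5) also gives

$$\sum_i\|\mu_{\tilde z_i}-\mu_{z_i}\|^2_{A_*}=o_P(nD). \tag{6}$$

**Step 3: lift.** Condition on $Y^\pm$ and all sampling choices, which are independent of $W$. Fix a group $a$. On $A_*$,

$$\hat\mu_k^a=\mu_k+b_k+\varsigma\sqrt v\,g_k,$$

where the $g_k$ are independent standard Gaussian vectors, independent of the rows of $W$ in group $a$. Jensen's inequality and (6) give $\|b_k\|_{A_*}^2=o_P(D)$.

Let $(A,\phi)$ be $(A_a,T/B)$ or $(A_*,1)$, and put $x=\|\mu_k-\mu_l\|_A^2\ge(1-o(1))\phi D$. For a row of group $a$ with true label $k$, the variable $\Gamma_{kl}(A)$ is Gaussian given the centroids. Its mean is

$$\|\mu_k-\hat\mu_l^a\|_A^2-\|\mu_k-\hat\mu_k^a\|_A^2=x+o_P(x)+O_P(\sqrt{vx}+v\sqrt q)=(1+o_P(1))x,$$

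and its variance is

$$4\varsigma^2\|\hat\mu_k^a-\hat\mu_l^a\|_A^2=(1+o_P(1))\,4\varsigma^2(x+2\varsigma^2v\phi q).$$

There are boundedly many such estimates, and they do not depend on the row. On an event of probability $1-o(1)$ for the centroids, we obtain three conditional bounds.

- A wrong second decision requires $\Gamma_{kl}(A_*)\le0$ for some $l\neq k$. For each $l$ this has probability at most $e^{-(1-o(1))\mathcal E}$.
- A wrong first decision requires $\Gamma_{kl}(A_a)\le-h$ for some $l$. For $c\ge0$, the function $(x+h)^2/(x+c)$ increases on $x\ge h$. So the exponent is at least $(1-o(1))\,4\phi(1-1/B)^2\mathcal E$, and here $4\phi\ge1$.
- A second look requires $\Gamma_{kl}(A_a)<h$ for some $l\ne k$. The mean exceeds $h$ by at least $x/(2B)$, so this has probability $o(1)$.

By (4) and a union bound over rows, all labels are correct with probability $1-o(1)$. By Markov's inequality, $o_P(n)$ rows get a second look.

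**Step 4: cost.** The sketch reads $(1+o_P(1))nqT/B=(1-1/B+o_P(1))\gamma np$ entries. The screen, the pilot and the second looks read $o_P(\gamma np)$. With probability $1-o(1)$, the two calls of Algorithm 2 take time $O(\delta\gamma np\log n)=O(\omega\gamma np)$ and everything else takes $O(\gamma np)$. So the algorithm aborts with probability $o(1)$. ∎

### A.4 Proof outline for Theorem 4.2

We use priors with independent uniform labels that give $\Theta(\Delta)$ probability $1-o(1)$. It then suffices to show that the success probability under the prior vanishes. Lemma A.3 treats known centers. For unknown centers, Proposition A.4 shows that moving one random point to the midpoint of two centers is undetectable. Repeating this move makes many labels independent of the transcript.

### A.5 Proof of Theorem 4.2

**Lemma A.3 (Known centers).** Fix $\epsilon\in(0,1)$. The conclusion of Theorem 4.2 holds if $\Delta^2\le(1-\epsilon)\max(8,2/\gamma)\log n$.

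*Proof.* We may assume equality. Take $\mu_k=k\Delta\mathbf 1/\sqrt p$. Let $\Pi$ be the posterior probability of the true label vector. For every $t>0$, the success probability is at most $\mathbb P(\Pi>t)+K!\,t$.

Let $R_i$ be the log-likelihood ratio of $z_i$ against an adjacent label, on the entries read in row $i$. Then $\Pi\le1/\sum_ie^{-R_i}$, so it suffices to show that this sum diverges in probability.

If $\gamma>1/4$, reveal the whole matrix. The $R_i$ are independent $N(\Delta^2/2,\Delta^2)$ variables, each negative with probability $n^{-1+\epsilon+o(1)}$. So the sum diverges.

Let $\gamma\le1/4$. Given $z$, the entries of a row are i.i.d. So $R_i$ is a Gaussian random walk, with step mean $\Delta^2/(2p)$ and step variance $\Delta^2/p$, evaluated at the number of reads in row $i$. At least $\epsilon n/2$ rows receive at most $\gamma p/(1-\epsilon/2)$ reads. Over that many steps the drift is at most $(1-\epsilon/2)\log n$ and the variance is at most $2\log n$. By Kolmogorov's inequality, all but $o_P(n)$ walks stay below $(1-\epsilon/4)\log n$ throughout those steps. Hence $\sum_ie^{-R_i}\ge\epsilon n^{\epsilon/4}/4$ with probability $1-o(1)$. ∎

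**Proposition A.4 (A hidden row is undetectable).** Fix $\epsilon\in(0,1)$ and $C>0$. Suppose that $n/K\le N\le n\le p\le n^{C_0}$ and

$$s\le\frac Cn,\qquad s^2p\le\frac C{\log^2n},\qquad \frac{ps^2m}{1+sm}\le2(1-\epsilon)\log n. \tag{7}$$

Under $\mathbb P$, let $X_i=\theta+\xi_i$ for $i\in[N]$, with $\theta\sim N(0,sI_p)$. Under $\mathbb P_i$, replace row $i$ by $\xi_i$. For every algorithm making at most $mp$ reads, the laws of the transcript under $\mathbb P$ and $\bar{\mathbb P}=N^{-1}\sum_i\mathbb P_i$ are at total variation distance $o(1)$.

*Proof.* By convexity we may assume that the algorithm is deterministic. The time $t$ is suppressed where possible.

**Step 1: likelihood ratios.** Let $O_i$ be the set of columns read in row $i$. Let $m_j$ and $S_j$ be the number and the sum of the entries read in column $j$. Under $\mathbb P$, the posterior of $\theta_j$ is $N(\hat\theta_j,v_j)$, where

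$$v_j=(1/s+m_j)^{-1},\qquad \hat\theta_j=v_jS_j.$$

Put $w_j=s-v_j=s^2m_j/(1+sm_j)$. By concavity and (7),

$$\|w\|_1\le2(1-\epsilon)\log n. \tag{8}$$

Suppose instead that row $i$ has mean $\zeta_i\theta$ for each $i$. Relative to pure noise, the transcript then has density

$$\prod_j\Big(1+s\sum_i\zeta_i^2\Big)^{-1/2}\exp\frac{(\sum_i\zeta_iX_{ij})^2}{2(1/s+\sum_i\zeta_i^2)},$$

where the sums run over the rows read in column $j$. Write $e=\sum_i(1-\zeta_i)X_{ij}$ and $d=\sum_i(1-\zeta_i^2)$ over the same rows. Column $j$ contributes

$$-\hat\theta_je+\frac{v_je^2}2+\frac{d(\hat\theta_j-v_je)^2}{2(1-dv_j)}-\frac12\log(1-dv_j) \tag{9}$$

to the log-likelihood ratio against $\mathbb P$. For $0\le d\le2$, this equals

$$-\hat\theta_je+\frac{v_je^2}2+\frac d2(\hat\theta_j^2+v_j)+O\big(s\hat\theta_j^2+s|\hat\theta_je|+s^2(1+e^2)\big).$$

For $c\in[0,2]$, let $M_i^{(c)}$ be the likelihood ratio for $\zeta_i=1-c$, with all other coefficients equal to one. Put $M_i=M_i^{(1)}=d\mathbb P_i/d\mathbb P$. Let $M_{ii'}$ be the likelihood ratio for $\zeta_i=\zeta_{i'}=0$. Define

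$$E_{ii'}=\sum_{j\in O_i\cap O_{i'}}v_j(X_{ij}X_{i'j}-\mathbf 1_{i=i'}).$$

Suppose $\|\hat\theta\|^2\le3\log n$ and $\max_i\|X_i\|_{O_i}\le3\sqrt p$. By Cauchy–Schwarz, the remainders sum to $O(s\log n+s\sqrt{p\log n}+s^2p)=o(1)$. So, with $\beta_i=\sum_{j\in O_i}(\hat\theta_j^2+v_j-\hat\theta_jX_{ij})$,

$$\log M_i^{(c)}=c\beta_i-\frac{c^2}2\big(\|\hat\theta\|_{O_i}^2-E_{ii}\big)+o(1), \tag{10}$$

$$\log M_{ii'}=\log M_i+\log M_{i'}+E_{ii'}+o(1)\qquad(i\ne i'). \tag{11}$$

**Step 2: regularity under $\mathbb P$.** If entry $(i,j)$ is read at time $t$, define its innovation $\eta_{ij}$ by

$$X_{ij}=\hat\theta_j(t-1)+\sqrt{1+v_j(t-1)}\,\eta_{ij}.$$

Under $\mathbb P$, each innovation is standard normal given the past. We may therefore generate the transcript by adaptively reading an i.i.d. array $\eta$.

Let $r=\lceil\log^{10}n\rceil$. Call a time $t$ *regular* if all innovations so far are at most $\log n$ in absolute value and the following hold.

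- (R1) $\|\hat\theta\|^2\le2(1-\epsilon)\log n+1$, $\ \|\hat\theta\|_\infty\le n^{-1/3}$, and $\max_i\|X_i\|_{O_i}\le2\sqrt p$.
- (R2) For each $i$, at most $r$ indices $i'\ne i$ have $|E_{ii'}|>\log^{-1/5}n$.
- (R3) At most $3r\log^3n$ rows have $\max_{t'\le t}|E_{ii}(t')|>2$.

We show that under $\mathbb P$ all times are regular with probability $1-o(1)$. Each bound in this step holds with that probability, simultaneously for all times and indices. To begin with, $|\eta_{ij}|\le\log n$ and $\|\eta_i\|^2\le2p$.

*Proof of (R1).* A read in column $j$ adds $a\eta_{ij}$ to $\hat\theta_j$ and $a^2$ to $w_j$, where $a=v_j/\sqrt{1+v_j}$. So the processes $\hat\theta_j^2-w_j$ are martingales. They are orthogonal because only one moves at a time.

Since $\hat\theta_j$ is a conditional expectation of $\theta_j$, we have $\mathbb E(\hat\theta_j^2-w_j)^2\le4s^2$. The sum over $j$ thus has variance at most $4s^2p=o(1)$. Doob's inequality and (8) give the bound on $\|\hat\theta\|^2$. Doob's inequality with a large fixed moment, followed by a union bound over $j$, gives the bound on $\|\hat\theta\|_\infty$.

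Moreover $\mathbb E\sum_j\max_t\hat\theta_j(t)^2\le4\,\mathbb E\|w\|_1\le8\log n$, with $w$ taken at the final time. So this sum is at most $\log^{3/2}n$, and

$$\|X_i-\eta_i\|_{O_i}\le\log^{3/4}n+s\sqrt{2p}\le2\log^{3/4}n. \tag{12}$$

This completes (R1).

*Reduction of $E_{ii'}$.* By (12) and (7), replacing $X$ by $\eta$ changes $E_{ii'}$ by $O(s\sqrt p\log^{3/4}n)=O(\log^{-1/4}n)$. Next consider the martingale

$$\sum_{j\in O_i\cap O_{i'}}(\eta_{ij}\eta_{i'j}-\mathbf 1_{i=i'}).$$

For $i\ne i'$, its increments are conditionally Gaussian, with total conditional variance at most $\|\eta_i\|^2+\|\eta_{i'}\|^2\le4p$. For $i=i'$, it has at most $p$ centered $\chi_1^2$ increments. Exponential maximal inequalities and a union bound show that it is $O(\sqrt{p\log n})$. Writing $v_j=s-w_j$, we get

$$E_{ii'}=-\sum_{j\in O_i\cap O_{i'}}w_j(\eta_{ij}\eta_{i'j}-\mathbf 1_{i=i'})+O(\log^{-1/4}n). \tag{13}$$

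*Proof of (R2).* Apply Lemma A.2 to (13), with $Z=\eta$ and $u_j=w_j\eta_{ij}\mathbf 1_{j\in O_i}$. This vector has $\|u\|_\infty\le s\log n$ and $\|u\|_1\le2\log^2n$. The lemma is uniform in $u$, so the dependence of $u$ on the data is allowed.

*Proof of (R3).* Group the times by the value of $\lfloor\|w(t)\|_1\log^2n\rfloor$. There are at most $3\log^3n$ groups. Since $w$ increases coordinatewise, two weight vectors in one group are within $\log^{-2}n$ in $\ell_1$. Replacing $w(t)$ by one representative of its group thus changes the sum in (13), for $i=i'$, by at most $1$. Now apply Lemma A.2 with $Z=\eta^2-1$ to each representative.

**Step 3: halting.** Regularity is a function of the transcript. Modify the algorithm so that it halts at the first irregular time. It suffices to prove the proposition for the modified algorithm. Indeed, an irregular time then occurs with probability $o(1)$ under $\bar{\mathbb P}$ as well as under $\mathbb P$, and otherwise the two algorithms agree.

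Let $\mathcal B$ be the event that the modified algorithm sees an innovation larger than $\log n$ in absolute value. Under $\mathbb P_i$, after a regular time, the next entry is conditionally Gaussian with variance at most $1+s$. Its mean is $0$, $\hat\theta_j$ or $(\hat\theta_j-v_jX_{ij})/(1-v_j)$, each of which is $o(1)$. Hence

$$\mathbb P_i(\mathcal B)\le2Np\,e^{-\log^2n/4}=o(1).$$

Until $\mathcal B$ occurs, all entries read satisfy $|X_{ij}|\le2\log n$. One read then changes $\hat\theta$ by at most $s\log n$ and each $E_{ii'}$ by $O(s\log^2n)$. So at every time by which $\mathcal B$ has not occurred, including the halting time, (R1)–(R3) hold in a relaxed form: the quantities $1,\ n^{-1/3},\ 2\sqrt p,\ \log^{-1/5}n,\ 2$ are replaced by $2,\ 2n^{-1/3},\ 3\sqrt p,\ 2\log^{-1/5}n,\ 3$.

At those times (10) and (11) hold. Also each column term (9) is $o(1)$, so one read at most doubles $M_i$.

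**Step 4: second moment.** Put $L=n^{1-\epsilon/2}$. At the final time let

$$\tilde M_i=M_i\mathbf 1_{\mathcal B^c}\mathbf 1_{M_i\le L},\qquad \tilde M=\frac1N\sum_i\tilde M_i.$$

On $\mathcal B^c$, (11) and (R2) show that for each $i$, all but $r+1$ indices $i'$ satisfy $i'\neq i$ and $M_iM_{i'}\le(1+o(1))M_{ii'}$. For the remaining indices use $\tilde M_i\tilde M_{i'}\le LM_i$. Likelihood ratios have mean one, so

$$\mathbb E\tilde M^2\le1+o(1)+(r+1)L/N=1+o(1).$$

**Step 5: first moment.** Let $T_i$ be the first time at which $M_i>L$. Let $F_i$ be the event that $T_i$ is finite and $\mathcal B$ has not occurred by then. We have

$$\mathbb E\tilde M_i\ge1-\mathbb P_i(\mathcal B)-\mathbb P_i(F_i).$$

Split $F_i$ into $F_i'$, where $|E_{ii}(T_i)|\le3$, and the remainder $F_i''$.

On $F_i'$, (10) and (R1) with $u=\epsilon/4$ give, at time $T_i$,

$$\log\frac{M_i^{(1+u)}}{M_i}=u\Big[\log M_i-\frac{1+u}2\big(\|\hat\theta\|_{O_i}^2-E_{ii}\big)\Big]+o(1)\ge\frac{\epsilon^2}{16}\log n-O(1).$$

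The ratio $M_i^{(1+u)}/M_i$ is a nonnegative $\mathbb P_i$-martingale of mean one. By the maximal inequality, $\mathbb P_i(F_i')=O(n^{-\epsilon^2/16})$.

By (R3), at most $3r\log^3n$ of the events $F_i''$ occur on any transcript. On each of them $M_i(T_i)\le2L$. Changing measure at the stopping times,

$$\sum_i\mathbb P_i(F_i'')=\mathbb E\sum_iM_i(T_i)\mathbf 1_{F_i''}\le6rL\log^3n=o(N).$$

Hence $\mathbb E\tilde M\to1$, and Step 4 gives $\tilde M\to1$ in $L^2(\mathbb P)$. Since $d\bar{\mathbb P}/d\mathbb P\ge\tilde M$, the total variation distance is at most $\mathbb E(1-\tilde M)_+=o(1)$. ∎

**Completion of the proof of Theorem 4.2.** Put $\epsilon=\alpha/2$. If Lemma A.3 does not apply, then $\Delta^2\le(1-\alpha)\bar\Delta_\gamma^2$ and

$$\bar\Delta_\gamma^2\ge(1+\epsilon)\max(8,2/\gamma)\log n. \tag{14}$$

*The prior.* Define $s$ by $4sp=(1-\epsilon)\bar\Delta_\gamma^2$, and put $m=2\gamma n/K$. By (1),

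$$\bar\Delta_\gamma^4=(8\bar\Delta_\gamma^2+32p/m)\log n. \tag{15}$$

Together with (14), this gives $\bar\Delta_\gamma^4\le Cp\log n/(\gamma n)$. So $s^2p\le C/\log^2n$ by (2). Dividing by $\bar\Delta_\gamma^2\ge2\gamma^{-1}\log n$ gives $s\le C/n$, and hence $p\ge n$ for large $n$. With $x=4sp$, (15) also gives

$$\frac{ps^2m}{1+sm}=\frac{2x^2}{8x+32p/m}\le2(1-\epsilon)\log n.$$

Thus (7) holds. Draw the centers independently from $N(0,2sI_p)$. Their squared distances are $(1+o_P(1))4sp$, so $(z,\mu)\in\Theta(\Delta)$ with probability $1-o(1)$.

*Reduction to two clusters.* On every run, some pair of true clusters receives at most $2\gamma np/K=mp$ reads. It suffices to fix a pair $k,l$ and bound the probability that the algorithm succeeds while this pair receives at most $mp$ reads.

Condition on the set of rows with label $k$ or $l$, on the other labels and centers, and on $\mu_k+\mu_l$. With probability $1-o(1)$, this set has $N\ge3n/(2K)$ rows. After subtracting $(\mu_k+\mu_l)/2$, these rows are $\zeta_i\theta+\xi_i$, with independent uniform signs $\zeta_i$ and $\theta=(\mu_k-\mu_l)/2\sim N(0,sI_p)$. The other rows can be simulated. It remains to show that no algorithm recovers $\pm\zeta$ in this model with at most $mp$ reads.

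*Hiding several rows.* Fix an integer $b$, and replace $b$ distinct random rows by pure noise, one at a time. At each replacement, condition on $\zeta$ and on the rows already replaced, and multiply each remaining row by its sign. Proposition A.4 shows that the joint law of $\zeta$ and the transcript changes by $o(1)$ in total variation.

After $b$ replacements, the signs of the replaced rows are uniform and independent of the transcript, given their positions. The original success probability is therefore at most $2^{1-b}+o(1)$. Since $b$ is arbitrary, it tends to zero. Summing over the $\binom K2$ pairs finishes the proof. ∎
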